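\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\title{Removing the Correlation Bias of MDI Feature Importance\\ by Reweighting at the Leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Out-of-bag evaluation reduces the Mean Decrease Impurity (MDI) that a forest gives to independent noise. It does not help with proxies, which predict the response only through their correlation with relevant features. We study whether proxies can be removed by feeding importances back as feature sampling weights, as iterative random forests do. At the population level, reweighting eliminates noisy copies of a single feature at a geometric rate. For fully grown randomized trees on categorical features, the damped iteration always converges, and a sharp criterion shows that proxies for several features at once can survive and gain importance. We then show that this failure disappears when out-of-bag MDI is computed from the last level of each randomized tree only. Under an identifiability condition and a sufficient impurity decrease condition, after $O(\log p)$ rounds every relevant feature has weight bounded away from zero, while all other features together have weight $O(1/D)$, where $D$ is the mean depth. The relevant features are recovered exactly whenever $n/\log p\to\infty$. The features may be numerical, categorical or mixed, and no incoherence condition is needed.
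\end{abstract}

\section{Introduction}

Feature importances from Random Forests (RFs) \cite{Breiman} are often read as a list of the variables that act directly on a response. In genomic applications this reading is doubtful, because each such variable is correlated with many others. We call a feature a \emph{proxy} if it adds nothing to the prediction once the relevant features are known. Mean Decrease Impurity (MDI) gives positive importance to proxies even with infinite data \cite{Louppe}, and it can rank them first.

Li et al.\ \cite{Li} bounded the MDI of independent noisy features, wrote MDI as a covariance, and obtained the debiased measure MDI-oob by evaluating this covariance out of bag. Their theory excludes proxies, and in their genomic experiment the noisy features were permuted to remove the dependence. They asked how MDI-oob can be extended to correlated features, and whether it can rank the relevant ones. A natural candidate is the iterative random forest (iRF) \cite{Basu}, which grows each forest with sampling weights proportional to the importances of the previous one. To our knowledge, neither the convergence of this iteration nor its effect on proxies has been established.

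We first analyze the iteration. It removes a proxy that is a worse version of one relevant feature. It need not remove a proxy that summarizes several, because near the root such a proxy is the more useful feature. We then change the importance that is fed back: only the last level of each tree counts. Proxies can explain only a limited part of what the relevant features leave unexplained, and we show that they have used up this part by the last level. Reweighting makes this happen at a depth that does not grow with the number of features $p$.

Our main result, Theorem~\ref{thm:main}, states that the resulting procedure finds exactly the relevant features from $O(\log p)$ samples, in time nearly linear in the size of the data. For categorical features it also ranks them by their total effects. This answers both questions of \cite{Li} for forests of randomized trees, the standard setting for the theory of MDI since \cite{Louppe}. We do not prove this result for greedy trees.

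\subsection{Related works}

Several forest-based measures address dependent features or high dimension.
\begin{itemize}
\item Conditional permutation importance \cite{Strobl} and MDI+ \cite{Agarwal} reduce the correlation bias in experiments. Sobol-MDA \cite{Benard} consistently estimates total effects under dependence when $p$ is fixed. FACT \cite{FACT} tests features one at a time, assuming convergence rates for auxiliary forests.
\item MDI itself is consistent for additive models with independent features, but has no intrinsic meaning under dependence \cite{Scornet}. Stumps select features from $O(\log p)$ samples if the relevant features have the largest marginal effects \cite{KT}. Behr et al.\ \cite{Behr} recover interactions among independent features from a forest without reweighting.
\end{itemize}
We know of no earlier proof that an impurity importance separates relevant features from general proxies in high dimension.

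The closest work on feedback is that of Sutera et al.\ \cite{Sutera18}. With infinite data, their sequential random subspace method finds all strongly relevant features, and in general it keeps proxies as well. Huynh-Thu and Geurts \cite{HG} tune feature inclusion probabilities by gradient descent. Outside the forest literature, methods that add features greedily and then delete them by conditional tests recover Markov boundaries \cite{MT}, and $O(\log p)$ samples suffice for Markov random fields \cite{Bresler,HKM}. We do not improve their sample sizes. We show that an impurity importance reaches the same order in $p$ by itself, with no deletion step.

We borrow several ideas. The MDI of randomized trees is a Shapley value \cite{Sutera21}. Its weighted form is a weighted Shapley value \cite{KS}, and weights proportional to their own value are studied as proper Shapley values \cite{BLZ}. Multiplicative updates of this kind appear in the EM algorithm \cite{Turnbull} and in optimal design \cite{STT}. Our convergence proof follows the {\L}ojasiewicz argument of \cite{AMA}, and Proposition~\ref{prop:poisson} uses the standard change of measure argument from concentration theory \cite{BLM}.

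\subsection{Organization}

Section~\ref{sec:bias} describes what ordinary reweighting does to proxies. Section~\ref{sec:leaf} introduces reweighting at the leaves and states the main theorem. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} discusses limitations. Proofs are in the Appendix.

\section{Understanding the correlation bias of reweighted MDI}\label{sec:bias}

\subsection{Background and notations}

The data are $n$ i.i.d.\ copies $(x_i,y_i)$ of $(X,Y)$, where $X=(X_1,\dots,X_p)$, $p\ge2$ and $Y\in[0,1]$. Each feature is either numerical with values in $[0,1]$, or categorical with at most $b$ levels, where $b\ge2$. Let $\phi(x)=\E[Y\mid X=x]$ and $V=\var\,\phi(X)$. The impurity is the variance, which for a binary response is half the Gini index. For a vector $u$ and $J\subset[p]$, we write $u(J)=\sum_{k\in J}u_k$, and $u_J$ for $u$ with the coordinates outside $J$ set to zero. The $k$th unit vector is $e_k$.

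A \emph{randomized tree} with weights $w$, a probability vector on $[p]$, draws an independent feature from $w$ at each node. A numerical feature is cut at a uniform point of the node's interval. A categorical feature is split into all of its levels, and a repeated split on it changes nothing.

Suppose the path of a point $x$ has split $N_k$ times on feature $k$, for each $k$. The law of the cell $A_N(x)$ containing $x$ depends only on $N=(N_1,\dots,N_p)$. We may therefore realize $A_N(x)$ as a cell of a random product partition $\mathcal P_N$, built from one independent nested sequence of partitions per feature. This partition has at most $b^{|N|}$ cells, where $|N|=\sum_kN_k$. Define
\[
R(N)=\E\,\var\big(\phi(X)\mid\mathcal P_N\big),\qquad \Delta_k(N)=R(N)-R(N+e_k)\in[0,R(N)].
\]
Thus $R(N)$ is the signal variance left inside the cells, averaged over the cuts, and $\Delta_k(N)$ is the population impurity decrease from one more split on $k$. We make two assumptions, with constants $\tau,\kappa\in(0,1]$.

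\smallskip
(A1) $\phi$ depends only on a set $S$ of $s\ge1$ \emph{relevant} features. Each $j\in S$ has \emph{total effect} $\tau_j:=\E\,\var(\phi(X)\mid X_{S\setminus j})\ge\tau$.

\smallskip
(A2) $R(N)\ge\kappa R(N_S)$ for all $N$.

\smallskip
All features outside $S$ count as proxies, and (A2) says that they cannot fully replace the relevant ones. It holds if $\PP(X_S\in\cdot\mid X_{S^c})\ge\kappa\,\PP(X_S\in\cdot)$. Indeed, every mean squared error is then at least $\kappa$ times its value with $X_S$ and $X_{S^c}$ independent. For categorical features, (A2) holds with $\kappa=\min_{j\in S}\E\,\var(\phi(X)\mid X_{[p]\setminus j})$. This number is positive exactly when $S$ is the only minimal set of features that determines $\phi(X)$, so in this case (A2) amounts to identifiability.

Given importances $I_k(w)\ge0$ computed with weights $w$, reweighting with step $\eta\in(0,1]$ is the iteration
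\begin{equation}\label{eq:update}
w^{m+1}_k=(1-\eta)\,w^m_k+\eta\,\frac{I_k(w^m)}{\sum_lI_l(w^m)}.
\end{equation}
The iRF algorithm uses greedy trees, uniform initial weights and $\eta=1$.

\subsection{The limit of iterative reweighting}

In this subsection $I_k(w)$ is the population MDI. It is the expected sum, over the nodes split on $k$, of the node probability times the population impurity decrease.

We begin with what iRF does well. A \emph{greedy} tree draws $m_{try}$ candidates at each node, without replacement and with probabilities proportional to $w$. It splits the node $t$ on the candidate with the largest population decrease $\Delta(k,t)$. Features of weight zero are never drawn.

\begin{proposition}\label{prop:copy}
Consider greedy trees on binary features, with any $m_{try}$ and any depth limit. Suppose that $\Delta(k,t)\le\nu\Delta(j,t)$ in every cell $t$, where $\nu<1$. With uniform initial weights and $\eta=1$, we have $w^m_k\le\nu^mw^m_j$ for as long as \eqref{eq:update} is defined.
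\end{proposition}

For example, let $(X,Y)$ be Markov with respect to a tree, and let $j$ be the neighbor of $Y$ on the path to $k$. Then $\Delta(k,t)=\mathrm{Corr}^2(X_j,X_k\mid t)\,\Delta(j,t)$. If these squared correlations are at most $\nu$, the proxies have total weight at most $p\nu^m$.

For general dependence we turn to fully grown randomized trees on categorical features. Here $R$ depends only on the set $U$ of features that have been split. M\"obius inversion gives unique numbers $c_A$, $A\subset[p]$, with $R(U)=\sum_{A\cap U=\emptyset}c_A$. Since $R(U)=0$ for $U\supset S$, we have $c_A=0$ unless $A$ meets $S$. Put
\[
H(w)=\sum_{A:\,A\cap S\ne\emptyset}c_A\log w(A).
\]

\begin{theorem}\label{thm:limit}
Consider fully grown randomized trees on categorical features, under (A1) and (A2). Let all initial weights be positive.
\begin{enumerate}
\item[(a)] We have $I_k(w)=w_k\,\partial_kH(w)$. There is $\eta_0>0$, depending on the distribution and on $w^0$, such that for $\eta\le\eta_0$ the sequence $H(w^m)$ is nondecreasing and $w^m$ converges. The limit $w^*$ is positive on $S$. It satisfies $\partial_kH(w^*)\le V$ for all $k$, with equality if $w^*_k>0$.
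\item[(b)] Suppose also that the relevant features are independent and $\phi$ is additive. Let $w^\circ_j=\tau_j/V$ on $S$, let $w^\circ=0$ elsewhere, and let $\Lambda=\max_{k\notin S}\partial_kH(w^\circ)/V$. If $\Lambda>1$, then $w^*$ gives positive weight to a proxy. If $\Lambda<1$, then $w^*=w^\circ$ whenever $w^0$ is close enough to $w^\circ$. If all $c_A\ge0$, then for every $w^0$ we have $w^*=w^\circ$ if and only if $\Lambda\le1$.
\end{enumerate}
\end{theorem}

When all $c_A\ge0$, the function $H$ is the log-likelihood of set-censored multinomial data, and \eqref{eq:update} with $\eta=1$ is its EM algorithm. In general some damping is needed: for the XOR of two fair bits, the undamped iteration swaps the two weights forever. In Section~\ref{sec:ex} we give a proxy with $\Lambda>1$ whose importance is increased by reweighting.

\section{MDI-oob at the leaves}\label{sec:leaf}

\subsection{A characterization of the last level}

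We now allow all feature types. For $u\in[0,\infty)^p$, let the $N_k$ be independent Poisson variables with means $u_k$, and define
\[
r(u)=\E R(N),\qquad g_k(u)=\E\Delta_k(N)=-\partial_kr(u).
\]
A randomized tree whose depth is Poisson with mean $D$ leaves signal variance $r(Dw)$ in its leaves. If it is grown by one more level, the population MDI of feature $k$ on that level is $w_kg_k(Dw)$. The following inequality limits how much of this level any group of features can claim.

\begin{proposition}\label{prop:poisson}
For every $J\subset[p]$ and every $u$ with $r(u)>0$,
\[
\sum_{k\in J}u_kg_k(u)\le r(u)\sqrt{2\,u(J)\log\frac{r(u_{J^c})}{r(u)}}.
\]
\end{proposition}

We use two cases. Write $\rho=r(Dw)$ and $g_k=g_k(Dw)$. The choice $J=[p]$, with $r(0)=V\le1$, gives
\begin{equation}\label{eq:all}
\sum_{k}w_kg_k\le\rho\sqrt{2\log(1/\rho)/D}.
\end{equation}
The choice $J=S^c$, with (A2), gives
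\begin{equation}\label{eq:proxy}
\sum_{k\notin S}w_kg_k\le\rho\sqrt{2\,w(S^c)\log(1/\kappa)/D}.
\end{equation}
So on the last level of a deep tree, the proxies together remove a small fraction of the remaining variance, however many there are. We assume that the relevant features can remove a fixed fraction $\gamma\in(0,1]$.

\smallskip
(A3) $\sum_{j\in S}\Delta_j(N)\ge\gamma R(N)$ for all $N$.

\smallskip
This is a version for random splits of the sufficient impurity decrease condition \cite{Chi} and of the submodularity ratio \cite{DK}. It does not require each relevant feature to have a marginal effect, or any of them to beat the proxies. It excludes parities, which are hard for greedy trees \cite{Tan} and for statistical query algorithms \cite{Joshi}.

\subsection{Reweighting with out-of-bag samples}

Let $\mu_n(t)$ be the mean in-bag response in node $t$, or zero if $t$ has no in-bag sample. Let $f_{T,k}(x)$ be the sum of the changes in $\mu_n$ over the splits on $k$ along the path of $x$ in the tree $T$. With $O$ the set of out-of-bag samples, the measure of \cite{Li} is
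\[
\text{MDI-oob}(k,T)=\frac1{|O|}\sum_{i\in O}f_{T,k}(x_i)\,y_i.
\]
Our procedure has a depth parameter $D$. It starts from uniform weights and repeats the following round $M$ times on the same data.
\begin{enumerate}
\item Grow $B$ independent randomized trees with the current weights $w$. Each has a Poisson$(D)$ depth and a uniformly random in-bag set of size $\lfloor n/2\rfloor$.
\item For each tree $T$ and feature $k$, let $T^{+k}$ be $T$ with every leaf split once more on $k$. Compute $\Gamma_k(T)=\text{MDI-oob}(k,T^{+k})-\text{MDI-oob}(k,T)$.
\item Let $\hat g_k$ be the larger of $e^{-2D}$ and the average of $\Gamma_k(T)$ over the trees. Apply \eqref{eq:update} with $I_k=w_k\hat g_k$ and $\eta=D^{-2}$.
\end{enumerate}
Apart from the floor $e^{-2D}$, the importance $I_k$ is the MDI-oob of one additional level, averaged over the features drawn on that level.

\begin{theorem}\label{thm:main}
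There is a universal constant $C$ with the following property. Assume (A1)--(A3), let $\alpha\in(0,1/2]$, and put $\theta=\gamma^2/(100s^2)$. Suppose that
\[
D\ge\frac{Cs^6}{\gamma^8}\log\frac e{\kappa\tau},\qquad n\ge b^{CD}\log\frac p\alpha,\qquad B\ge8e^{4D}\log\frac{4pM}\alpha .
\]
Then with probability at least $1-\alpha$, every round $m$ with $D^2\log(pD^2)\le m\le M$ satisfies
\begin{equation}\label{eq:main}
\min_{j\in S}w^m_j\ge\theta\qquad\text{and}\qquad\sum_{k\notin S}w^m_k\le\frac{16\log(e/\kappa)}{\theta^2\gamma^2D}\le\frac\theta2 .
\end{equation}
\end{theorem}

\textit{Proof sketch.} Unless $\rho$ is exponentially small in $D$, \eqref{eq:all} and (A3) show that the relevant features gain much more than an average feature. The product of their weights then grows geometrically, which can last only $O(\log p)$ rounds. Once $\rho$ is exponentially small it remains so, because the update is an approximate descent step for $r$. A small $\rho$ forces every relevant weight to be at least $\theta$. From then on, \eqref{eq:proxy} makes the total weight of the proxies contract. \qed

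\medskip
Each relevant feature therefore outweighs all proxies together. For fixed $s$, $b$ and $\gamma$, the required sample size is $\log p$ times a polynomial in $1/(\kappa\tau)$. For fixed $D$ and $\alpha$, the expected running time is $O(np\log^2p)$. The constants in the assumptions need not be known.

\begin{corollary}\label{cor:select}
Let the distribution vary with $n$, with $s,b,\tau,\kappa,\gamma$ fixed and $n/\log p\to\infty$. Choose $D\to\infty$ with $D=o(\log(n/\log p))$, and take $M=\lceil D^2\log(pD^2)\rceil$ and $B=\lceil8e^{4D}\log(8pMD)\rceil$. Then $\hat S=\{k:w^M_k\ge D^{-1/2}\}$ satisfies $\PP(\hat S=S)\to1$.

If the relevant features are categorical, one further round with uniform weights on $\hat S$ gives
\[
\frac{\hat g_j}{\sum_{l\in\hat S}\hat g_l}=\frac{\tau_j}{\sum_{l\in S}\tau_l}+o_P(1),\qquad j\in S .
\]
\end{corollary}

The limiting ranking does not depend on which proxies are present. The order $\log p$ is necessary by Fano's inequality, since with independent features a binary response reveals at most one bit about $S$ per sample.

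\section{Examples}\label{sec:ex}

\subsubsection*{A proxy for several features}

Let $X_1,\dots,X_s$ be independent fair bits, with $s\ge2$, and let $\phi$ be their average. Add one categorical proxy $Z$, which equals the vector $X_S$ with probability $\pi\in(0,1)$ and is blank otherwise. Then
\[
R(U)=\frac Vs\,|S\setminus U|\,\big(1-\pi\1\{Z\in U\}\big),
\]
so (A2) and (A3) hold with $\kappa=1-\pi$ and $\gamma=1$. The nonzero coefficients are $c_{\{j\}}=(1-\pi)V/s$ and $c_{\{j,Z\}}=\pi V/s$, and $\Lambda=\pi s$.

An unweighted forest gives $Z$ the share $\pi/2$. Maximizing the concave function $H$ shows that ordinary reweighting converges to $w^*_Z=(\pi s-1)_+/(s-1)$. For $s=5$ and $\pi=1/2$, it raises the share of the proxy from $1/4$ to $3/8$ and leaves $1/8$ to each relevant feature.

For the last level, $r(u)=(V/s)\sum_je^{-u_j}(1-\pi+\pi e^{-u_Z})$. With equal relevant weights, $g_Z>g_j$ exactly when $Dw_Z<\ell$, where $\ell=\log\{\pi(s-1)/(1-\pi)\}$. Suppose $0<\ell<D$, and run the procedure with the exact values $g_k$. Then $w_Z$ increases while it is below $\ell/D$, has no positive fixed point there, and never falls by more than a factor $1-\eta$ in one round. Hence $\liminf_mw^m_Z\ge(1-\eta)\ell/D$. So even with exact importances, the proxies can retain a weight of the order $\log(1/\kappa)/D$ allowed by \eqref{eq:main}.

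\subsubsection*{Generalized additive models with dependent features}

The next result covers linear and logistic models with bounded responses. Its proof adapts the covariance argument used for greedy splits in \cite{KT24,MW}.

\begin{proposition}\label{prop:gam}
Let $\phi(x)=\psi(\sum_{j\in S}h_j(x_j))$, where $0<a_1\le\psi'\le a_2$ on an interval containing the range of the sum. Let each $h_j$ be nonconstant. For numerical $X_j$, let $h_j$ be a polynomial or have a continuous nonvanishing derivative on $[0,1]$. Suppose the conditional density of $X_S$ given $X_{S^c}$, with respect to the uniform law, lies in $[\lambda,1/\lambda]$ for some $\lambda>0$. Then (A1)--(A3) hold with constants depending only on $a_1,a_2,\lambda$ and the functions $h_j$.
\end{proposition}

Nothing is assumed about the joint law of the proxies, and their marginal effects may exceed those of all relevant features.

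\subsubsection*{Network reconstruction}

Forests are used to infer networks by regressing each variable on the others \cite{GENIE}. Consider an Ising model on $p$ spins with degrees between $1$ and a constant, bounded fields, and nonzero couplings bounded away from zero and infinity in absolute value. Each spin is a logistic response of its neighbors. The conditional law of these neighbors given the remaining features is bounded below, so Proposition~\ref{prop:gam} applies with uniform constants. Theorem~\ref{thm:main} with $\alpha=p^{-2}$ then recovers the whole graph from $O(\log p)$ samples at any fixed temperature. This type of guarantee was first obtained by Bresler \cite{Bresler} for a different algorithm.

\section{Discussion and future directions}\label{sec:disc}

Ordinary reweighting removes some proxies and can strengthen others. Reweighting by the last level suppresses all of them under (A1)--(A3).

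\emph{The role of depth.} The noise bias of MDI comes from deep nodes, which led \cite{Li} to suggest shallow nodes as one remedy. The correlation bias comes from shallow nodes. Our procedure works in between, at a depth that is large but far below $\log n$. At such depths the proof uses the out-of-bag estimate only through the accuracy in Lemma~\ref{lem:est}, so any equally accurate estimate could replace it.

\emph{The role of iteration.} Using the last level once is not enough. Suppose the weights are uniform, $D=o(p)$, and all but a bounded number of features are independent noise. Then most paths contain only noise splits, and $g_k$ tends to the marginal effect $\Delta_k(0)$.

\emph{Future directions.} The constants in Theorem~\ref{thm:main} are far too large to guide tuning, and we have run no experiments. Proposition~\ref{prop:poisson} relies on the fact that random splits on different features commute, and we do not know an analogue for greedy trees. It would also be useful to replace (A3) by a condition on several levels at once, so as to include pure interactions.

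\section*{Appendix: Proofs}

If $j\in S$ and $N_j=0$, then $\mathcal P_{N_S}$ involves only $X_{S\setminus j}$. So (A1) and (A2) give
\begin{equation}\label{eq:missing}
R(N)\ge\kappa\tau\ \text{ when }N_j=0,\qquad\text{and hence}\qquad r(u)\ge\kappa\tau e^{-u_j}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:copy}]
Suppose $w_j,w_k>0$, and fix a node $t$ with $\Delta(k,t)>0$, so that $\Delta(j,t)>\Delta(k,t)$. We claim that $\PP(k\text{ wins})/w_k\le\PP(j\text{ wins})/w_j$.

Give each feature $l$ an independent exponential clock $E_l$ of rate $w_l$. The candidates are the first $m_{try}$ features to ring. Condition on the clocks other than $E_j,E_k$, and let $a\le a'$ be their $(m_{try}-1)$th and $m_{try}$th smallest values. The zeroth value is $0$ and missing values are $\infty$.

Feature $k$ can win only if it is a candidate and $j$ is not, and its rivals are then the first $m_{try}-1$ other features. If $k$ can win against these, then $j$ wins whenever it is a candidate. With $Q=\int_a^{a'}e^{-(w_j+w_k)x}dx$,
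\[
\PP(k\text{ is a candidate and }j\text{ is not})=(1-e^{-w_ka})e^{-w_ja}+w_kQ,
\]
\[
\PP(j\text{ is a candidate})=1-e^{-w_ja}+w_jQ .
\]
The claim follows from $(1-e^{-w_ka})e^{-w_ja}/w_k\le ae^{-w_ja}\le(1-e^{-w_ja})/w_j$. Summing over nodes gives $I_k/w_k\le\nu I_j/w_j$. The result follows by induction on $m$, since $I_k=0$ if $w_k=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\textbf{Part (a).} Place the draws along a path at the arrival times of a Poisson process of rate one. At time $x$ the counts are Poisson with mean $xw$, and feature $k$ is drawn at rate $w_k$. Since $r(u)=\sum_Ac_Ae^{-u(A)}$, for weights that are positive on $S$ we get
\[
I_k(w)=w_k\int_0^\infty g_k(xw)\,dx,\qquad\int_0^\infty g_k(xw)\,dx=\sum_{A\ni k}\frac{c_A}{w(A)}=\partial_kH(w).
\]
In particular $\partial_kH\ge0$ and $\sum_kI_k=\sum_Ac_A=V$.

Let $j\in S$. Separating the event $N=0$ in \eqref{eq:missing} gives $r(xw)\ge Ve^{-x}+\kappa\tau(e^{-xw_j}-e^{-x})$. The identity $\log a=\int_0^\infty(e^{-x}-e^{-ax})\,dx/x$ then yields
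\[
H(w)=\int_0^\infty\big(Ve^{-x}-r(xw)\big)\frac{dx}x\le\kappa\tau\log w_j .
\]
Thus $H(w)\ge H(w^0)$ implies $\min_{j\in S}w_j\ge\omega:=\exp\{H(w^0)/(\kappa\tau)\}$. Let $K$ bound the second partial derivatives of $H$ in absolute value on the convex set of weights with $\min_{j\in S}w_j\ge\omega/2$. Take $\eta_0=\min(1/2,V/K)$.

Suppose $H(w)\ge H(w^0)$. Put $q_k=\partial_kH(w)/V$ and $\chi^2=\sum_kw_k(q_k-1)^2$. The next iterate $w'$ lies in the convex set above, with $w'_k-w_k=\eta w_k(q_k-1)$ and $\|w'-w\|_1\le\eta\chi$. By Taylor's theorem,
\begin{equation}\label{eq:ascent}
H(w')-H(w)\ge\eta V\chi^2-K\eta^2\chi^2/2\ge\eta V\chi^2/2 .
\end{equation}
By induction this holds in every round.

Now set $\zeta_k=\sqrt{w_k}$ and $F(\zeta)=H(\zeta_1^2,\dots,\zeta_p^2)-V\log\|\zeta\|_2^2$. The function $F$ is analytic near the closure of the iterates. At an iterate, $\|\nabla F\|_2=2V\chi$ and $\|\zeta'-\zeta\|_2\le\eta\chi$. Hence
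\[
F(\zeta')-F(\zeta)\ge\tfrac14\|\nabla F(\zeta)\|_2\,\|\zeta'-\zeta\|_2 .
\]
Let $\zeta^*$ be a limit point, and let $d=F(\zeta^*)-F(\zeta)$, which decreases to zero along the sequence. If $d$ reaches zero, the sequence is constant from then on by \eqref{eq:ascent}. Otherwise we use the {\L}ojasiewicz inequality for analytic functions (see \cite{AMA}): near $\zeta^*$, $|d|^{\mu}\le K'\|\nabla F\|_2$ for some $\mu\in(0,1)$ and $K'<\infty$. By concavity of $x^{1-\mu}$, iterates in this neighborhood satisfy
\[
\|\zeta'-\zeta\|_2\le\frac{4K'}{1-\mu}\big(d^{1-\mu}-(d')^{1-\mu}\big).
\]
The right side telescopes. So from an iterate close enough to $\zeta^*$, the sequence stays in the neighborhood and has finite length. It therefore converges.

All weights stay positive. If $q_k>1$ at $w^*$, then $w^m_k$ would grow geometrically, which is impossible. So $q_k\le1$ at $w^*$, and $\sum_kw^*_kq_k=1$ forces equality on the support.

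\textbf{Part (b).} For weights with support $S$, independence and additivity give $I_j(w)=\tau_j$. So a limit supported on $S$ equals $w^\circ$, and then $\Lambda\le1$ by (a).

Suppose $\Lambda<1$, and write $z=w(S^c)$. Near $w^\circ$ we have $q_k\le(1+\Lambda)/2$ for $k\notin S$, and $|I_j(w)/V-w^\circ_j|\le K''z$ for $j\in S$ by smoothness. Hence
\[
z'\le\big(1-\eta(1-\Lambda)/2\big)z,\qquad|w'_j-w^\circ_j|\le(1-\eta)|w_j-w^\circ_j|+\eta K''z .
\]
Sequences that start close enough stay in this neighborhood and converge to $w^\circ$.

Finally, suppose all $c_A\ge0$ and $\Lambda\le1$. Then $H$ is concave, and both $w^*$ and $w^\circ$ satisfy the first-order conditions for a maximum on the simplex. For $j\in S$ we have $c_{\{j\}}=R([p]\setminus j)>0$. By strict concavity of the terms $c_{\{j\}}\log w_j$, the two maximizers agree on $S$. Since $w^\circ(S)=1$, they are equal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poisson}]
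Let $W=u(J)-N(J)$. The Poisson identity $\E[N_kR(N)]=u_k\E R(N+e_k)$ shows that the left side equals $\E[R(N)W]$. For $x>0$ we have $\E e^{xW}=\exp\{u(J)(e^{-x}-1+x)\}\le e^{x^2u(J)/2}$. Also $R(N)\le R(N_{J^c})$, and $N_{J^c}$ is independent of $W$. Jensen's inequality, under the law with density $R(N)/r(u)$, gives
\[
\exp\Big(\frac{x\,\E[R(N)W]}{r(u)}\Big)\le\frac{\E[R(N)e^{xW}]}{r(u)}\le\frac{r(u_{J^c})}{r(u)}\,e^{x^2u(J)/2}.
\]
Take logarithms, divide by $x$, and take the infimum over $x$.
\end{proof}

The proof of Theorem~\ref{thm:main} has a statistical part and a deterministic part. We begin with the first. Throughout, $\delta=e^{-2D}$.

\begin{lemma}\label{lem:est}
Let $D\ge1$, and let $n$ and $B$ satisfy the bounds in Theorem~\ref{thm:main}. Run $M$ rounds, with weights that may depend on the data and on earlier rounds. With probability at least $1-\alpha$, every round has $|\hat g_k-g_k(Dw)|\le\delta$ for all $k$.
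\end{lemma}

\begin{proof}
Define
\[
v(N)=\E\phi(X)^2-R(N),\qquad\hat v(N)=\E\Big[\frac1{|O|}\sum_{i\in O}y_i\,\mu_n(A_N(x_i))\ \Big|\ \text{data}\Big],
\]
where the second expectation is over the in-bag set and the cuts. Both lie in $[0,1]$. By linearity, $\hat v(N)$ depends only on the law of the cell containing each point, so it can be computed from $\mathcal P_N$. Given the data and the earlier rounds, $\Gamma_k(T)$ has mean $\E_N[\hat v(N+e_k)-\hat v(N)]$, where $N$ is Poisson with mean $Dw$. The same expression with $v$ in place of $\hat v$ is $g_k(Dw)$.

Let $L=\lceil8D\rceil$. Fix $N$ with $|N|\le L$, a realization of $\mathcal P_N$, and an in-bag set. Let $P$ be the law of $(X,Y)$, let $P_1,P_2$ be the in-bag and out-of-bag empirical measures, and let $\mu(A)=\E[Y\mid X\in A]$. We have $P_1(A)\mu_n(A)=P_1(y\1_A)$, also for empty cells. Therefore
\[
P(A)\,|\mu_n(A)-\mu(A)|\le|(P_1-P)(A)|+|(P_1-P)(y\1_A)| .
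\]
It follows that $\big|\sum_AP_2(y\1_A)\mu_n(A)-\sum_AP(y\1_A)\mu(A)\big|$ is at most
\[
\Xi=\sum_{A\in\mathcal P_N}\Big(|(P_2-P)(y\1_A)|+|(P_1-P)(A)|+|(P_1-P)(y\1_A)|\Big).
\]
Let $\bar\Xi$ be the average of $\Xi$ over partitions and in-bag sets. Then $|\hat v(N)-v(N)|\le\bar\Xi$.

Each half of the sample has at least $n/3$ points. By the Cauchy--Schwarz inequality, $\E\bar\Xi\le3\sqrt{3b^L/n}$, which is at most $\delta/16$ when $C$ is large. Changing one observation changes $\bar\Xi$ by at most $12/n$. McDiarmid's inequality gives
\[
\PP(\bar\Xi>\delta/8)\le\exp\{-n(\delta/16)^2/72\}.
\]
There are at most $(p+1)^L$ vectors with $|N|\le L$. So for large $C$, with probability at least $1-\alpha/2$, all of them satisfy $|\hat v(N)-v(N)|\le\delta/8$.

For any weights, $\PP(|N|\ge L)\le e^{(e-1)D-L}\le\delta/8$. On the event above, the conditional mean of $\Gamma_k(T)$ is therefore within $\delta/2$ of $g_k(Dw)$, for all $w$ and $k$. The trees in a round are conditionally independent and $|\Gamma_k|\le1$. By Hoeffding's inequality, all $pM$ averages are within $\delta/2$ of their conditional means, except with probability $2pMe^{-B\delta^2/8}\le\alpha/2$. Since $g_k\ge0$, taking the maximum with $\delta$ keeps the error at most $\delta$.
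\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Lemma~\ref{lem:est}. Put
\[
\beta=\gamma/s,\qquad\theta=\beta^2/100,\qquad\varepsilon=\theta\beta/10,\qquad\rho_*=e^{-2\theta D}.
\]
In a round with weights $w$, write $\rho=r(Dw)$, $g_k=g_k(Dw)$, $\Phi=\sum_kw_k\hat g_k$ and $q_k=\hat g_k/\Phi$. Then $\sum_kw_kq_k=1$, and the next weights are $w'_k=w_k(1-\eta+\eta q_k)$.

By \eqref{eq:missing}, $\delta/\rho\le e^{-D}/(\kappa\tau)$, which is at most $\varepsilon$ when $C$ is large. Together with (A3), this gives in every round
\begin{equation}\label{eq:rel}
|\hat g_k-g_k|\le\varepsilon\rho\ \text{ for all }k,\qquad\sum_{j\in S}\hat g_j\ge s(\beta-\varepsilon)\rho .
\end{equation}
If $\rho>\rho_*$, then \eqref{eq:all} gives $\Phi\le(\beta/5+\varepsilon)\rho$. Since $\varepsilon\le\beta/1000$, we obtain
\begin{equation}\label{eq:excess}
\rho>\rho_*\quad\Longrightarrow\quad\sum_{j\in S}q_j\ge4s .
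\end{equation}
If $\rho\le e\rho_*$, then \eqref{eq:missing} gives $Dw_j\ge2\theta D-\log(e/(\kappa\tau))$ for $j\in S$. By the lower bound on $D$,
\begin{equation}\label{eq:heavy}
\rho\le e\rho_*\quad\Longrightarrow\quad\min_{j\in S}w_j\ge\theta .
\end{equation}

\textbf{Step 1: the residual becomes small.} We have $s\eta\le1/4$. In a round with $\rho>\rho_*$, \eqref{eq:excess} gives
\[
\prod_{j\in S}\frac{w'_j}{w_j}\ge(1-\eta)^s\prod_{j\in S}(1+\eta q_j)\ge(1-s\eta)(1+4s\eta)\ge1+2s\eta\ge e^{s\eta}.
\]
The product $\prod_{j\in S}w_j$ starts at $p^{-s}$ and never exceeds one. So the first round $m_1$ with $\rho\le\rho_*$ satisfies $m_1\le D^2\log p$.

\textbf{Step 2: the residual stays small.} We show that $\rho\le e\rho_*$ implies $r(Dw')\le e\rho_*$. We have $|\partial_kr|\le r$. We also have $|\partial_k\partial_lr|\le r$, because $\partial_k\partial_lr=\E[\Delta_k(N)-\Delta_k(N+e_l)]$ and both terms lie in $[0,R(N)]$. Moreover
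\[
Dw'_k-Dw_k=w_k(q_k-1)/D,\qquad\|Dw'-Dw\|_1\le2/D\le1 .
\]
Hence $r\le e\rho$ on the segment from $Dw$ to $Dw'$. This settles the case $\rho\le\rho_*$.

Suppose $\rho_*<\rho\le e\rho_*$. Taylor's theorem gives
\[
r(Dw')\le\rho-\frac1D\sum_kw_k(q_k-1)g_k+\frac{2e\rho}{D^2}.
\]
Let $j$ maximize $\hat g_j$ over $S$. By \eqref{eq:rel}--\eqref{eq:heavy}, we have $\hat g_j\ge(\beta-\varepsilon)\rho$, $q_j\ge4$ and $w_j\ge\theta$. In particular $(q_j-1)^2\ge2q_j$, so
\[
\sum_kw_k(q_k-1)\hat g_k=\Phi\sum_kw_k(q_k-1)^2\ge2w_j\hat g_j\ge2\theta(\beta-\varepsilon)\rho .
\]
Replacing $\hat g_k$ by $g_k$ on the left changes the sum by at most $2\varepsilon\rho=\theta\beta\rho/5$. Thus $\sum_kw_k(q_k-1)g_k\ge\theta\beta\rho$. Since $D\ge2e/(\theta\beta)$, we conclude that $r(Dw')\le\rho$.

It follows that $\rho\le e\rho_*$ for all $m\ge m_1$. By \eqref{eq:heavy}, the first inequality in \eqref{eq:main} holds in these rounds.

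\textbf{Step 3: the proxies lose their weight.} Let $m\ge m_1$ and $z=w(S^c)$. By \eqref{eq:rel} and \eqref{eq:heavy}, $\Phi\ge\theta\gamma\rho/2$. Put $K=8\log(1/\kappa)/(\theta^2\gamma^2D)$. From \eqref{eq:proxy} and \eqref{eq:rel},
\[
\sum_{k\notin S}w_kq_k\le\sqrt{zK}+\frac{2\varepsilon z}{\theta\gamma}\le\Big(\frac z4+K\Big)+\frac z{5s}\le\frac z2+K .
\]
Hence $z'\le(1-\eta/2)z+\eta K$, and so
\[
w^m(S^c)\le e^{-\eta(m-m_1)/2}+2K .
\]
If $m\ge D^2\log(pD^2)$, then $m-m_1\ge2D^2\log D$. The right side is then at most $1/D+2K\le16\log(e/\kappa)/(\theta^2\gamma^2D)$. This is at most $\theta/2$ by the lower bound on $D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
Take $\alpha=1/D$. For large $n$, the conditions of Theorem~\ref{thm:main} hold with $M+1$ rounds. By \eqref{eq:main}, the threshold $D^{-1/2}$ eventually separates $S$ from $S^c$.

Suppose the relevant features are categorical and the weights are uniform on $S$. Then $\Delta_j(N)=0$ unless $N_j=0$, and $\Delta_j(N)=\tau_j$ if $j$ is the only relevant feature with $N_j=0$. Hence $g_j=e^{-D/s}\{\tau_j+O(se^{-D/s})\}$. Lemma~\ref{lem:est} completes the proof, because $\delta=o(e^{-D/s})$.
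\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gam}]
The marginal density of $X_S$ also lies in $[\lambda,1/\lambda]$. So (A2) holds with $\kappa=\lambda^2$. Comparison with the uniform law shows that $\tau_j$ is at least $\lambda a_1^2$ times the variance of $h_j$ under that law, which gives (A1).

For (A3), fix a product cell $A$ of positive probability. Below, $\var$ and $\cov$ are conditional on $X\in A$. The density of $X_S$ relative to the uniform law on the corresponding sides of $A$ lies in $[\lambda^2,\lambda^{-2}]$. Let $\sigma_j^2$ be the variance of $h_j$ under this uniform law, and let $h=\sum_jh_j$. Then
\[
\var(h)\ge\lambda^2\sum_j\sigma_j^2,\qquad\cov(\phi,h)\ge a_1\var(h),\qquad\var(\phi)\le a_2^2\var(h).
\]
Let $G_j$ be the expected impurity decrease when $A$ is split on $j$. We claim that $\cov(\phi,h_j)^2\le K\sigma_j^2G_j$, for a constant $K$ that does not depend on $A$.

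For categorical $X_j$, the Cauchy--Schwarz inequality gives $\cov(\phi,h_j)^2\le G_j\var(h_j)\le\lambda^{-2}\sigma_j^2G_j$. For numerical $X_j$, let $I$ be the $j$th side of $A$ and put $c(z)=\cov(\phi,\1\{X_j>z\})$. A cut at $z$ decreases the impurity by at least $c(z)^2$. Therefore
\[
\cov(\phi,h_j)^2=\Big(\int_Ih_j'(z)\,c(z)\,dz\Big)^2\le G_j\,|I|\int_I(h_j')^2 .
\]
It remains to bound $|I|\int_I(h_j')^2$ by a constant times $\sigma_j^2$. For a polynomial, this follows by rescaling $I$ to $[0,1]$ and using the equivalence of norms on polynomials of a given degree modulo constants. If $h_j'$ is continuous and does not vanish, both quantities are of order $|I|^2$. This proves the claim.

Summing over $j$ and applying the Cauchy--Schwarz inequality once more,
\[
a_1\var(h)\le\sum_j\cov(\phi,h_j)\le\frac{\sqrt K}\lambda\Big(\var(h)\sum_jG_j\Big)^{1/2}.
\]
Hence $\sum_jG_j\ge\{a_1^2\lambda^2/(a_2^2K)\}\var(\phi)$. Averaging over the cells of $\mathcal P_N$ and over the cuts gives (A3).
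\end{proof}

\end{document}
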